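# Exact Second-Order Asymptotics for Successive Refinement of Finite Memoryless Sources with Causal Decoder Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive refinement with causal decoder side information, for a finite memoryless source and a fixed number $k$ of users. Zhou and Hero proved an exponential strong converse for this problem and left its second-order asymptotics open. We bound the probability that all users meet their distortion levels when the rates and distortions are within $O(1/\sqrt n)$ of a point of the rate-distortion region. The bound is attained after an $o(1/\sqrt n)$ change of these parameters. No uniqueness, smoothness or degradedness is assumed. When every distortion level exceeds its minimum, this determines the second-order coding region. The bound holds even if the decoders are told all past source and side information symbols, yet it is attained by decoders that ignore the past. It depends on the joint law of the side information and need not be Gaussian: in a single-user example, the success probability at the rate-distortion function tends to $2/3$. We also determine the leading quadratic term of the optimal strong converse exponent as all rates and distortions are lowered from a boundary point.

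## I. Introduction

In the $k$-user causal successive refinement problem, a source sequence $X^n$ is described by messages $S_1,\dots,S_k$. User $j$ receives the first $j$ messages. It must estimate $X_i$ after seeing only the first $i$ symbols of its own side information. A code succeeds if all users meet their distortion levels.

Weissman and El Gamal [2] found the rate-distortion function for one user, and Maor and Merhav [3] found the region for two. Zhou and Hero [1] showed that, for every $k$, the success probability decays exponentially outside the region. Their exponent is at least a constant times the squared distance from the region. They also state that the finite blocklength backoff is of order $1/\sqrt n$, and they leave the exact second-order term for future work. This paper determines how far these two estimates can be improved, for finite alphabets and fixed $k$.

### A. Related Works

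The dispersion of lossy source coding was found in [4], [5]. For two-stage successive refinement without side information, second-order results under regularity conditions appear in [6], [7]. Kostina and Tuncel [8] developed the corresponding tilted informations.

The closest result to ours is the dispersion of noisy lossy source coding, due to Kostina and Verdú [9]. It is the sum of a source term and a noise term. For one user with a unique optimal test channel, our formula has the same form. The decoder in [9], however, has no observations to which it can adapt.

For noncausal side information, Li and Li [10] obtained second-order achievability bounds by letting the test channel depend on the deviation of the source type. Our code uses their idea. Recent exact results for noncausal models are surveyed in [11]; see also [12]. Exact strong converse exponents are known for the Wyner–Ziv problem [13] and for remote source coding [14]. These results do not cover causal decoders.

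### B. Main Contribution and Challenges

We prove matching second-order converse and achievability bounds at every point of the region, up to an $o(1/\sqrt n)$ change of the rates and distortions (Theorem 3). If the distortion levels exceed their minima, only the rates need to change (Corollary 4). We then find the best constant in a quadratic strong converse exponent, in the limit of small distance from a boundary point (Theorem 5).

The difficulty is the memory of the decoders. A decoder can estimate how lucky it has been and change its behavior. In channel coding with feedback, such adaptation improves the second-order term when the optimal input distribution is not unique [15]. Here several decoders adapt at once, using correlated observations, and we allow the optimal test channel to be nonunique.

Two observations show that adaptation gains nothing at second order. First, we may run each decoder on an independent copy of the side information and keep one of its most favorable runs. This costs only $O(\log n)$ nats in the converse. Second, the optimal decision rules of a user whose constraint matters cannot have a real tie. A weak extra observation would break the tie, with a linear gain in distortion at a quadratic cost in rate. Together these facts let us replace the adaptive decoders by fixed ones.

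## II. Problem Formulation and Existing Results

### Notation

Logarithms are natural, $h$ is the binary entropy, and $\Phi$ is the standard normal distribution function. Inequalities between vectors hold componentwise, and $\mathbf 1$ is the all-ones vector. For functions on $\mathcal X$, we write $\langle f,g\rangle=\sum_xf(x)g(x)$. For variables indexed by users, $U^j=(U_1,\dots,U_j)$.

### A. Problem Formulation

The tuples $(X_i,\mathbf Y_i)$, where $\mathbf Y_i=(Y_{1,i},\dots,Y_{k,i})$, are i.i.d. on a finite alphabet with an arbitrary joint law. We assume without loss of generality that $P=P_X$ has full support. User $j$ has a finite reproduction alphabet $\hat{\mathcal X}_j$ and a distortion measure $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,\infty)$.

**Definition 1.** A *code* consists of messages $S_j=f_j(X^n)\in\{1,\dots,M_j\}$ and decoders $\hat X_{j,i}=\phi_{j,i}(S^j,Y_{j,1},\dots,Y_{j,i})$. It is *symbolwise* if $\hat X_{j,i}$ depends only on $(S^j,Y_{j,i})$. In an *informed code*, $\hat X_{j,i}$ may be any function of $(S^j,X^{i-1},\mathbf Y^{i-1},Y_{j,i})$.

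For $b=(R,D)\in\mathbb R^{2k}$, let $\mathrm P_c^*(n,b)$ be the largest value of
$$\Pr\Big\{\sum_{i=1}^nd_j(X_i,\hat X_{j,i})\le nD_j\ \text{ for all }j\Big\}$$
over codes with $\log(M_1\cdots M_j)\le nR_j$ for all $j$. It is zero if there is no such code. We constrain sum rates. Constraining the increments separately, as in [1], changes the message lengths by $O(1)$ nats, because the message bits can be regrouped.

Concatenation gives $\mathrm P_c^*(n+n',b)\ge\mathrm P_c^*(n,b)\mathrm P_c^*(n',b)$. Hence
$$E(b):=\inf_n-\tfrac1n\log\mathrm P_c^*(n,b)=\liminf_{n\to\infty}-\tfrac1n\log\mathrm P_c^*(n,b). \tag{1}$$
Thus $\mathrm P_c^*(n,b)\le e^{-nE(b)}$ for every $n$, and no larger exponent is valid with any constant prefactor.

**Definition 2.** A vector $L\in\mathbb R^k$ is in the *second-order coding region* $\mathcal L(b,\varepsilon)$ if some sequence $L_n\to L$ satisfies $\liminf_n\mathrm P_c^*\big(n,(R+L_n/\sqrt n,D)\big)\ge1-\varepsilon$.

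### B. Existing Results

Following Shannon [16], call a map $u:\mathcal Y_j\to\hat{\mathcal X}_j$ a *strategy* of user $j$. Define its mean distortion and its noise by
$$\bar d_j(x,u)=\mathbb E[d_j(x,u(Y_j))\mid X=x],\qquad \xi_j(x,u,y)=d_j(x,u(y))-\bar d_j(x,u).$$
For a joint pmf $Q$ of a source letter $X$ and strategies $U_1,\dots,U_k$, put
$$K_j(Q)=-H_Q(X|U^j)-\mathbb E_Q\log P(X),\qquad \bar d_j(Q)=\mathbb E_Q\,\bar d_j(X,U_j),$$
and let $\mathbf r(Q)=(K_1(Q),\dots,K_k(Q),\bar d_1(Q),\dots,\bar d_k(Q))$. Each component is continuous and convex in $Q$. Also $K_j(Q)\ge I_Q(X;U^j)$, with equality if $Q_X=P$. Define the closed convex set
$$\mathcal R=\{b:\ b\ge\mathbf r(Q)\text{ for some }Q\text{ with }Q_X=P\}.$$

**Theorem 1** ([1], [3]). *The set $\mathcal R$ is the rate-distortion region. Outside it, $\mathrm P_c^*(n,b)\le(2k+3)e^{-nF(b)}$ for a function $F(b)>0$.*

The region is written in [1], [3] with auxiliary variables $W_j$ and maps $\phi_j(W^j,Y_j)$. Taking $U_j=\phi_j(W^j,\cdot)$ gives the form above. The lower bound on $F$ in [1] is $\delta^2/(2(2k+9)\rho)$, where $\delta$ measures the violation of a supporting hyperplane and $\rho$ is a variance parameter. Our proofs do not use Theorem 1.

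## III. Main Results

### A. Preliminaries

Fix $b=(R,D)\in\mathcal R$. Define its test channels and supporting vectors by
$$\mathcal Q=\{Q:Q_X=P,\ \mathbf r(Q)\le b\},\qquad \Lambda=\{\nu=(s,\lambda):\nu\cdot(b'-b)\ge0\ \text{ for all }b'\in\mathcal R\}.$$
The set $\mathcal Q$ is compact and convex. The set $\Lambda$ is a closed convex cone in $[0,\infty)^{2k}$, and it is nonzero exactly when $b$ is a boundary point. User $j$ is *active* if $\lambda_j>0$ for some $\nu\in\Lambda$.

For $Q\in\mathcal Q$, let $\mathbf a_Q(x)\in\mathbb R^{2k}$ have the components
$$\mathbb E_Q\Big[\log\frac{Q(x|U^j)}{P(x)}\,\Big|\,X=x\Big]\quad(j\le k),\qquad \mathbb E_Q[\bar d_j(x,U_j)\mid X=x]\quad(j\le k),$$
in the same order as $\mathbf r$. The next lemma, proved in Appendix A, gives a tilted information without any smoothness assumption.

**Lemma 2.** *For each $\nu\in\Lambda$ there is a unique function $\jmath_\nu$ on $\mathcal X$ such that*
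$$\mathbb E_P\,\jmath_\nu(X)=\nu\cdot b,\qquad \nu\cdot\mathbf r(Q')\ge\mathbb E_{Q'}\,\jmath_\nu(X)\ \text{ for every joint pmf }Q'. \tag{2}$$
*It equals $\nu\cdot\mathbf a_Q$ for every $Q\in\mathcal Q$.*

For any joint pmf $Q$, define the noise covariance matrix
$$\Sigma(Q)_{jl}=\mathbb E[\xi_j(X,U_j,Y_j)\,\xi_l(X,U_l,Y_l)],\qquad (X,U^k,\mathbf Y)\sim Q\,P_{\mathbf Y|X}.$$
Let $N_Q$ be a centered Gaussian vector with this covariance, which may be singular. Let $G$ be a centered Gaussian vector in $\mathbb R^{\mathcal X}$ with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$. It is the limit in law of $G_n=\sqrt n(\hat P_{X^n}-P)$, where $\hat P_{X^n}$ is the source type.

For $z\in\mathbb R^{2k}$ and $g\in\mathbb R^{\mathcal X}$, call $m\in\mathbb R^k$ a *feasible margin* if
$$\lambda\cdot m+\langle\jmath_\nu,g\rangle\le\nu\cdot z\qquad\text{for all }\nu=(s,\lambda)\in\Lambda. \tag{3}$$
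With $\sup\emptyset=0$, define
$$\psi(z,g)=\sup\big\{\Pr\{N_Q\le m\}:Q\in\mathcal Q,\ m\text{ feasible}\big\},\qquad \Psi(z)=\mathbb E\,\psi(z,G). \tag{4}$$
Lemma 10 below shows that $\psi(z,\cdot)$ is upper semicontinuous, so the expectation is defined.

### B. Main Result

**Theorem 3.** *For every finite memoryless source, every fixed $k$, every $b\in\mathcal R$ and every $z\in\mathbb R^{2k}$, the following hold.*

1. *If $z_n\to z$, then $\limsup_n\mathrm P_c^*(n,b+z_n/\sqrt n)\le\Psi(z)$. This remains true if informed codes are allowed.*
2. *For every $\eta>0$, $\liminf_n\mathrm P_c^*\big(n,b+(z+\eta\mathbf 1)/\sqrt n\big)\ge\Psi(z)$. This remains true if only symbolwise codes are allowed.*

*In particular, $\mathrm P_c^*(n,b+z/\sqrt n)\to\Psi(z)$ at every continuity point of $\Psi$.*

The proof is in Sections IV and V. Formula (4) has an operational reading. The encoder sees the fluctuation $g$ of the source type. It then chooses an optimal test channel and divides the available slack among the users. Each user succeeds if its noise stays within its margin.

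**Corollary 4.** *Suppose that $D_j>D_{j,\min}:=\mathbb E\min_u\bar d_j(X,u)$ for all $j$. Then, for every $\varepsilon\in(0,1)$,*
$$\mathcal L(b,\varepsilon)=\{L:\Psi(L,0)\ge1-\varepsilon\}.$$

*Proof.* Claim 1 gives one inclusion. For the other, note that $(H(X)\mathbf 1,D_{\min})\in\mathcal R$. Every $\nu\in\Lambda$ therefore satisfies $\lambda\cdot(D-D_{\min})\le H(X)\|s\|_1$, so $\|\lambda\|_1\le C\|s\|_1$ for a constant $C$. By (3), $\Psi(L+C\eta\mathbf 1,-\eta\mathbf 1)\ge\Psi(L,0)$. Apply Claim 2 at this point, and let $\eta$ tend to zero slowly with $n$. ∎

We next turn to the exponent. For $\nu\in\Lambda$, $Q\in\mathcal Q$ and $v\in(0,\infty)^{2k}$, define
$$V(\nu,Q)=\operatorname{Var}\jmath_\nu(X)+\lambda^{\mathsf T}\Sigma(Q)\lambda,\qquad V^*(v)=\min_{\nu\in\Lambda:\ \nu\cdot v=1}\ \max_{Q\in\mathcal Q}V(\nu,Q).$$

**Theorem 5.** *At every boundary point $b$ of $\mathcal R$ and for every $v\in(0,\infty)^{2k}$,*
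$$\lim_{t\downarrow0}\frac{E(b-tv)}{t^2}=\frac1{2V^*(v)},$$
*where the right side is $+\infty$ if $V^*(v)=0$.*

The proof is in Section VI. By (1), this is the best coefficient that a bound of the kind in Theorem 1 can have, and it is valid with prefactor one.

Unlike the bound of [1], the coefficient does not deteriorate with $k$. Let $B$ be the larger of $\max_x\log(1/P(x))$ and the largest value of any $d_j$. The components of $\mathbf a_Q$ lie in $[0,B]$. For $\|\nu\|_1=1$, each term of $V(\nu,Q)$ is therefore at most $B^2/4$. Hence $E(b-t\mathbf 1)\ge(1-o(1))t^2/B^2$ for every fixed $k$.

### C. Examples

Both examples are verified in Appendix E. For $0<p<1/2$, let $d_c\in(0,p)$ be the root of
$$\log2+p\log d_c+(1-p)\log(1-d_c)=0. \tag{5}$$
For $0<D<p$, put
$$\delta(D)=\min\{D,d_c\},\qquad\beta(D)=\log\frac{1-\delta(D)}{\delta(D)},\qquad\theta(D)=\frac{(D-d_c)^+}{p-d_c}.$$
The rate-distortion function of the doubly symmetric binary source with causal side information is $R(D)=(1-\theta(D))(\log2-h(\delta(D)))$ [2]. It is differentiable, with derivative $-\beta(D)$.

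**Proposition 6.** *Let $X$ be a uniform bit and $Y_j=X\oplus Z_j$. Here $Z^k$ is independent of $X$, has Bernoulli$(p)$ marginals, and is otherwise arbitrary. Use Hamming distortion, $p>D_1>\dots>D_k>0$ and $R_j=R(D_j)$. Then $b\in\mathcal R$ and*
$$\Psi(L,\Delta)=\Pr\{N_j\le\Delta_j+L_j/\beta(D_j)\ \text{ for all }j\},$$
*where $N$ is centered Gaussian with $\operatorname{Cov}(N_j,N_l)=\min\{\theta(D_j),\theta(D_l)\}\operatorname{Cov}(Z_j,Z_l)$.*

If $D_1\le d_c$, then $N=0$ and the backoff is $o(1/\sqrt n)$ for every $\varepsilon$. So the order $1/\sqrt n$ stated in [1] does not hold at every point.

If $D_k>d_c$, the joint law of the side information matters, although $\mathcal R$ depends only on the marginals. Take $L=\ell\mathbf 1$. When all $Z_j$ are equal, $N$ samples a Brownian motion. By the reflection principle,
$$\ell=\beta(d_c)\sqrt{\theta(D_1)p(1-p)}\ \Phi^{-1}(1-\varepsilon/2)$$
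then suffices for every $k$. When the $Z_j$ are independent and $\theta(D_k)$ is bounded away from zero, the least sufficient $\ell$ grows like $\sqrt{\log k}$.

The second example shows that there need not be a dispersion.

**Proposition 7.** *Let $k=1$ and $p=1/3$. Let $X=(T,A)$ be uniform on $\{0,1,2\}\times\{0,1\}$. Let $Y=(0,A\oplus Z)$ if $T=0$, with independent Bernoulli$(p)$ noise $Z$, and let $Y=(T,0)$ otherwise. The reproduction alphabet is $\{0,1,\mathsf e\}$. The distortion is $0$ if $T=2$, is $p$ if $T=1$ and $\hat X=\mathsf e$, and is $1\{\hat X\ne A\}$ in all other cases.*

*Put $\beta=\beta(d_c)$. Then $b=\big(\beta(p-d_c)/3,\ (p+d_c)/3\big)$ is a boundary point of $\mathcal R$. With independent standard Gaussians $N,N'$,*
$$\Psi(L,\Delta)=\Pr\Big\{\min\{N,\ N+\sqrt3N'\}\le\frac{9(L+\beta\Delta)}{\sqrt2\,\beta}\Big\}.$$
*In particular, $\mathrm P_c^*(n,b)\to2/3$.*

A second-order term of the form $\sqrt V\,\Phi^{-1}(1-\varepsilon)$ with $V>0$ would give the limit $1/2$ here.

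## IV. Proof of the Converse Bound (Theorem 3, Claim 1)

### A. Preliminaries

We need three lemmas, proved in Appendices B to D. The first is a method-of-types bound for predictable sequences, in the spirit of [17]. We define $K_j$ for arbitrary finite variables $W^j$ just as for $U^j$.

**Lemma 8.** *Adjoin to the model any fixed number of copies of $\mathbf Y^n$, conditionally independent given $X^n$. Let $W_{j,i}$ take values in a fixed finite set. Suppose that it is a function of $S^j$ and of the source and side information symbols, including the copies, at times before $i$. Let $\hat Q$ be the joint type of $(X^n,W_1^n,\dots,W_k^n)$. Then, for a constant $c_0$ depending only on the alphabets and all $\gamma>0$,*
$$\Pr\{nK_j(\hat Q)>\log(M_1\cdots M_j)+\gamma\}\le(n+1)^{c_0}e^{-\gamma}.$$

The second lemma excludes ties. For two strategies of user $j$, define
$$e_j(x,u,u')=\mathbb E\big[(d_j(x,u(Y_j))-d_j(x,u'(Y_j)))^2\mid X=x\big].$$

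**Lemma 9.** *Let $X\sim P$, and let $W_l=(U_l,U_l')$ be a pair of random strategies of user $l$. Suppose that, for all $l$,*
$$I(X;W^l)\le R_l,\qquad\mathbb E\,\bar d_l(X,U_l)\le D_l,\qquad\mathbb E\,\bar d_l(X,U_l')\le D_l.$$
*Then $\mathbb E\,e_j(X,U_j,U_j')=0$ for every active user $j$.*

The third lemma handles passage to the limit.

**Lemma 10.** *Let $g_n\to g$, and let random vectors $N_n$ converge in law to $N_Q$ for some $Q\in\mathcal Q$. Let $m_n\in\mathbb R^k$ be bounded below, with $\limsup_n(\lambda\cdot m_n+\langle\jmath_\nu,g_n\rangle)\le\nu\cdot z$ for every $\nu\in\Lambda$. Then*
$$\limsup_n\Pr\{N_{n,j}\le m_{n,j}\text{ for all active }j\}\le\psi(z,g).$$
*Consequently $\psi(z,\cdot)$ is upper semicontinuous.*

### B. Proof Steps

Fix informed codes for the parameters $b+z_n/\sqrt n$, and write $z_n=(L_n,\Delta_n)$. Let $U_{j,i}$ be the strategy that decoder $j$ applies to $Y_{j,i}$. It is a function of $(S^j,X^{i-1},\mathbf Y^{i-1})$.

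**Step 1: Good source sequences.** Adjoin $k$ conditionally independent copies of $\mathbf Y^n$. Let $U_j^{*n}$ be the strategy sequence that decoder $j$ would use on the $j$-th copy. Put $W_{j,i}=(U^*_{j,i},U_{j,i})$. Let $\mathcal H$ be the event that the joint type $\hat Q$ of $(X^n,W_1^n,\dots,W_k^n)$ violates one of the bounds
$$K_j(\hat Q)\le R_j+\frac{L_{n,j}}{\sqrt n}+\frac{c\log n}n,\qquad j\le k. \tag{6}$$
By Lemma 8, we can choose $c$ so that $\Pr\{\mathcal H\}\le n^{-k-2}$ for $n\ge2$. Call $x^n$ *good* if $\Pr\{\mathcal H\mid x^n\}\le n^{-k-1}$. By Markov's inequality, $X^n$ is good with probability at least $1-1/n$.

It suffices to prove the following statement.

> Suppose that, along a subsequence, $x^n$ is good, $g_n:=\sqrt n(\hat P_{x^n}-P)\to g$, and the conditional success probability given $x^n$ tends to $\alpha>0$. Then $\alpha\le\psi(z,g)$.

Indeed, let $f_n(g')$ be the largest conditional success probability among good sequences with normalized type $g'$, or zero if there are none. The success probability is at most $\mathbb Ef_n(G_n)+1/n$. By Skorokhod's representation we may assume $G_n\to G$ almost surely. The statement and Fatou's lemma then give Claim 1.

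From now on, all probabilities are conditional on such a sequence $x^n$.

**Step 2: Reference strategies.** Write $\bar D_j(u^n)=\sum_i\bar d_j(x_i,u_i)$. Let $q_j$ be the least number with $\Pr\{\bar D_j(U_j^n)\le q_j\}\ge1/n$.

The sequences $U_1^{*n},\dots,U_k^{*n}$ are independent, and $U_j^{*n}$ has the law of $U_j^n$. So the event that $\bar D_j(U_j^{*n})\le q_j$ for all $j$ has probability at least $n^{-k}$. Since $x^n$ is good, this event contains a value $u^*=(u_1^{*n},\dots,u_k^{*n})$ with $\Pr\{\mathcal H\mid U^*=u^*\}\le1/n$.

Fix this $u^*$. The actual side information is independent of $U^*$, so its law is unchanged. With probability at least $1-(k+1)/n$, the bounds (6) hold and
$$\bar D_j(U_j^n)\ge q_j\ge\bar D_j(u_j^{*n})\qquad\text{for all }j. \tag{7}$$

**Step 3: Margins.** The total distortion of user $j$ is $\bar D_j(U_j^n)+\Xi_j$, where
$$\Xi_j=\sum_i\xi_j(x_i,U_{j,i},Y_{j,i}).$$
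This is a sum of bounded martingale differences, so $\mathbb E\,\Xi_j^2=O(n)$. Let $\mathcal F_n$ be the event that the code succeeds, (6) and (7) hold, and $|\Xi_j|\le n^{3/4}$ for all $j$. Then $\Pr\{\mathcal F_n\}\to\alpha$. Define
$$m_{n,j}=\Delta_{n,j}+\frac{nD_j-\bar D_j(u_j^{*n})}{\sqrt n}.$$
On $\mathcal F_n$, (7) gives
$$\Xi_j\le\sqrt n\,m_{n,j}\qquad\text{for all }j. \tag{8}$$
Since $\alpha>0$, Chebyshev's inequality shows that $m_n$ is bounded below.

Let $Q_n$ be the joint type of $(x^n,u^*)$. It satisfies (6), because $\mathcal F_n$ is nonempty and removing conditioning variables cannot increase $K_j$. Hence
$$\mathbf r(Q_n)\le b+\frac{z_n-(0,m_n)+o(1)}{\sqrt n}.$$
Along a further subsequence, $Q_n$ therefore converges to some $Q\in\mathcal Q$. Applying (2) to $Q_n$ gives
$$\lambda\cdot m_n+\langle\jmath_\nu,g_n\rangle\le\nu\cdot z+o(1)\qquad\text{for every }\nu\in\Lambda. \tag{9}$$

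**Step 4: Removing the adaptation.** Put $e_{j,i}=e_j(x_i,u^*_{j,i},U_{j,i})$. Let $\epsilon_n$ be the maximum of $\frac1n\sum_ie_{j,i}$ over active users $j$ and outcomes in $\mathcal F_n$. Set $\epsilon_n=0$ if no user is active.

We claim that $\epsilon_n\to0$. Otherwise, choose maximizing outcomes along a subsequence on which $\epsilon_n$ stays away from zero and the joint types of $(x^n,u^*,U)$ converge. The limit has source marginal $P$ and satisfies the rate bounds of Lemma 9, by (6). It satisfies both distortion bounds, because on $\mathcal F_n$
$$\bar D_l(u_l^{*n})\le\bar D_l(U_l^n)\le nD_l+O(n^{3/4}).$$
This contradicts Lemma 9.

Now let $\Xi_j^*=\sum_i\xi_j(x_i,u^*_{j,i},Y_{j,i})$. The difference $\Xi_j-\Xi_j^*$ is a sum of martingale differences. The $i$-th has conditional variance at most $e_{j,i}$, which is determined before time $i$. Keep only the terms with $e_{j,1}+\dots+e_{j,i}\le n\epsilon_n$. The resulting sum has second moment at most $n\epsilon_n$. For active $j$, it equals $\Xi_j-\Xi_j^*$ on $\mathcal F_n$. Chebyshev's inequality and (8) give
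$$\alpha\le\limsup_n\Pr\{n^{-1/2}\Xi_j^*\le m_{n,j}+\epsilon_n^{1/4}\text{ for all active }j\}.$$

The vector $\Xi^*$ is a sum of independent bounded centered vectors, with covariance $n\Sigma(Q_n)$. Thus $n^{-1/2}\Xi^*$ converges in law to $N_Q$. By (9) and Lemma 10, $\alpha\le\psi(z,g)$. ∎

## V. Proof of Achievability (Theorem 3, Claim 2)

### A. The Code

We use successive type covering, as in [18], [19]. Fix a joint type $\hat Q$ of $(X,U^k)$, and sequences $u_1^n,\dots,u_{j-1}^n$ of the corresponding joint type. Draw $u_j^n$ uniformly from its conditional type class. Any $x^n$ in its own conditional type class then has the prescribed joint type with $u_1^n,\dots,u_j^n$ with probability at least $e^{-nI_{\hat Q}(X;U_j|U^{j-1})-O(\log n)}$.

There are at most $|\mathcal X|^n$ source sequences. So a list of $e^{nI_{\hat Q}(X;U_j|U^{j-1})+O(\log n)}$ sequences covers them all. Repeating this for $j=1,\dots,k$ assigns to every $x^n$ of type $\hat Q_X$ a tuple of strategy sequences with joint type $\hat Q$.

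Describe the source type and then the successive list indices in one bit string. For a constant $c_1$, the part that determines the first $j$ strategy sequences has length at most $nK_j(\hat Q)+c_1\log n$ nats.

Write $z=(L,\Delta)$. Call $\hat Q$ *admissible* if
$$nK_j(\hat Q)+2c_1\log n\le nR_j+\sqrt n(L_j+\eta)\qquad\text{for all }j.$$
For admissible types and large $n$, the bit string can be cut at fixed positions into $k$ messages that meet the rate constraints. User $j$ outputs $u_{j,i}(Y_{j,i})$, so the code is symbolwise. Its conditional success probability depends only on $\hat Q$. For each source type, the encoder uses the best admissible joint type, if there is one.

### B. Proof Steps

By Skorokhod's representation and Fatou's lemma, it suffices to consider source types $\pi_n=P+g_n/\sqrt n$ with $g_n\to g$. Fix $Q\in\mathcal Q$ and a feasible margin $m$. We show that the conditional success probability has lower limit at least $\Pr\{N_Q\le m\}$.

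Put $w=z-(0,m)-\sum_xg(x)\mathbf a_Q(x)$. By (3) and Lemma 2, $\nu\cdot w\ge0$ for all $\nu\in\Lambda$. By the bipolar theorem, $w$ lies in the closure of the cone generated by $\mathcal R-b$. Hence there are $\kappa>0$ and $Q'$ with $Q'_X=P$ such that
$$\kappa(\mathbf r(Q')-b)\le w+\tfrac\eta2\mathbf 1.$$

Write $\pi\circ Q$ for the pmf with source marginal $\pi$ and the same test channel as $Q$. The map $\pi\mapsto\mathbf r(\pi\circ Q)$ is differentiable at $P$ with gradient $\mathbf a_Q$; see Appendix A. Round the mixture
$$\Big(1-\frac\kappa{\sqrt n}\Big)\pi_n\circ Q+\frac\kappa{\sqrt n}\,\pi_n\circ Q'$$
to a joint type $\hat Q_n$ with marginal $\pi_n$. Rounding changes $\mathbf r$ by $O(n^{-1}\log n)$. By convexity of $\mathbf r$,
$$\mathbf r(\hat Q_n)\le b+\frac{z-(0,m)+\frac\eta2\mathbf 1+o(1)}{\sqrt n}.$$

For large $n$, the type $\hat Q_n$ is therefore admissible. With it, the code succeeds whenever the total noise of each user $j$ is less than $\sqrt n(m_j+\eta/4)$. Since $\hat Q_n\to Q$, the normalized noise vector converges in law to $N_Q$. The lower limit of the conditional success probability is thus at least $\Pr\{N_Q<m+\frac\eta4\mathbf 1\}\ge\Pr\{N_Q\le m\}$. ∎

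## VI. Proof of the Exponent Formula (Theorem 5)

### A. Lower Bound

Fix $\nu\in\Lambda$ with $\nu\cdot v=1$, and a number $V'>\max_{Q\in\mathcal Q}V(\nu,Q)$. Consider a code for $b-tv$. Let $\hat Q$ be the joint type of the source and the strategies used, and define $\Xi_j$ as in Section IV.

Apply Lemma 8, Hoeffding's inequality, and Azuma's inequality conditional on $X^n$. Outside an event of probability at most $\mathrm{poly}(n)e^{-c'nt^{3/2}}$, where $c'>0$ is a constant, we have for all $j$
$$K_j(\hat Q)\le R_j-tv_j+t^{3/2},\qquad\|\hat Q_X-P\|_\infty\le t^{3/4},\qquad|\Xi_j|\le nt^{3/4}.$$
Let $\mathcal F$ be the event that these bounds hold and the code succeeds. Below, $o(\cdot)$ refers to $t\downarrow0$, uniformly in $n$ and the code.

On $\mathcal F$, compactness shows that $\hat Q$ is within $o(1)$ of $\mathcal Q$. Also, by (2),
$$\zeta:=\sum_i(\jmath_\nu(X_i)-\nu\cdot b)+\sum_j\lambda_j\Xi_j\le-nt(1-o(1)).$$

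Put $\tau=t/V'$ and
$$\chi_i=\log\mathbb E\Big[\exp\Big(-\tau\sum_j\lambda_j\xi_j(X_i,U_{j,i},Y_{j,i})\Big)\,\Big|\,X^n,\mathbf Y^{i-1}\Big].$$
Then $\sum_i\chi_i=\frac{n\tau^2}2\lambda^{\mathsf T}\Sigma(\hat Q)\lambda+O(n\tau^3)$. Averaging first over the side information and then over the source gives
$$\mathbb E\exp\Big(-\tau\zeta-\sum_i\chi_i\Big)=\exp\Big(\frac{n\tau^2}2\operatorname{Var}\jmath_\nu(X)+O(n\tau^3)\Big).$$
Markov's inequality now yields $\Pr\{\mathcal F\}\le\exp\big(-nt^2(1-o(1))/(2V')\big)$. Since $t^{3/2}\gg t^2$, the exceptional event does not affect the exponent. Optimizing over $V'$ and $\nu$ proves the lower bound.

### B. Upper Bound

Assume $V^*=V^*(v)>0$. The function $V(\nu,Q)$ is a convex quadratic form in $\nu$, by Lemma 2, and is linear in $Q$. Both domains are compact and convex, so it has a saddle point $(\nu^*,Q^*)$. First-order optimality of $\nu^*$ gives
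$$\operatorname{Cov}(\jmath_\nu(X),\jmath_{\nu^*}(X))+\lambda^{\mathsf T}\Sigma(Q^*)\lambda^*\ge V^*\,\nu\cdot v\qquad\text{for all }\nu\in\Lambda.$$
Define
$$g=-\frac{(\operatorname{diag}(P)-PP^{\mathsf T})\jmath_{\nu^*}}{V^*},\qquad m=-\frac{\Sigma(Q^*)\lambda^*}{V^*}.$$
The last inequality says that $m$ is a feasible margin for $(-v,g)$. Hence, for a constant $C$ and all $\tau>0$, the margin $\tau m+\mathbf 1$ is feasible for $(-(\tau-C)v,g')$ whenever $\|g'-\tau g\|_\infty\le1$. Shifting the means of the two Gaussian vectors gives, as $\tau\to\infty$,
$$\Psi(-(\tau-C)v)\ge\Pr\{\|G-\tau g\|_\infty\le1\}\Pr\{\|N_{Q^*}-\tau m\|_\infty\le1\}\ge\exp\Big(-\frac{\tau^2}{2V^*}-O(\tau)\Big).$$

Fix $\tau>C+1$. Apply (1) with $n=\lfloor(\tau-C-1)^2/t^2\rfloor$, and use Claim 2 of Theorem 3 with $\eta=\min_iv_i$. This gives
$$\limsup_{t\downarrow0}\frac{E(b-tv)}{t^2}\le\frac{\tau^2/(2V^*)+O(\tau)}{(\tau-C-1)^2}.$$
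Letting $\tau\to\infty$ completes the proof. ∎

## VII. Conclusion

For finite memoryless sources and fixed $k$, the function $\Psi$ is the sharpest converse at the scale $1/\sqrt n$. The constant $1/(2V^*)$ is the sharpest coefficient of a quadratic strong converse exponent near a boundary point. Past side information does not improve the second-order performance, but the joint law of the side information affects it.

We have not determined $E$ at a fixed distance from the region, or the size of the remainder in Theorem 3. Corollary 4 also excludes distortion levels held exactly at their minima, where an $o(1/\sqrt n)$ change of distortion can matter.

## Appendix

### A. Proof of Lemma 2

Fix $Q\in\mathcal Q$. For $\pi$ near $P$, each entry of $\pi\circ Q$ is either positive or identically zero. So $\pi\mapsto\mathbf r(\pi\circ Q)$ is smooth there. Direct differentiation shows that its gradient at $P$ is $\mathbf a_Q$, and $\mathbb E_P\,\mathbf a_Q(X)=\mathbf r(Q)$. Since $\mathbf r(Q)\in\mathcal R$, $\mathbf r(Q)\le b$ and $\nu\ge0$, we have $\nu\cdot\mathbf r(Q)=\nu\cdot b$.

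The function $\ell(\pi)=\min\{\nu\cdot\mathbf r(Q'):Q'_X=\pi\}$ is finite and convex, and $\ell(P)=\nu\cdot b$. It has a supporting affine function at the interior point $P$ of the simplex. Writing this function as $\langle f,\pi\rangle$ gives a solution $f$ of (2).

Any solution satisfies $\langle f,\pi\rangle\le\nu\cdot\mathbf r(\pi\circ Q)$, with equality at $\pi=P$. Differentiating at $P$ shows that $f-\nu\cdot\mathbf a_Q$ is constant. Its mean is zero, so $f=\nu\cdot\mathbf a_Q$. ∎

### B. Proof of Lemma 8

Fix a value $s^j$ of the messages and a conditional pmf $\Gamma(x|w^j)$. Let $W_i^j(s^j)$ be computed with $s^j$ in place of $S^j$. It depends only on symbols before time $i$, and these are independent of $X_i$. Therefore
$$\Pi(s^j,\Gamma)=\prod_{i=1}^n\frac{\Gamma(X_i|W_i^j(s^j))}{P(X_i)}$$
has mean one. For $s^j=S^j$ and $\Gamma=\hat Q_{X|W^j}$, it equals $e^{nK_j(\hat Q)}$. Apply Markov's inequality, and take a union bound over the $M_1\cdots M_j$ message values and the polynomially many conditional types. ∎

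### C. Proof of Lemma 9

The argument is related to the analysis of the value of small amounts of information by Radner and Stiglitz [20].

Choose $\nu\in\Lambda$ with $\lambda_j>0$. Let $J$ be a bit that is conditionally independent of $W^k$ given $X$. Then $I(X;W^l,J)\le R_l+I(X;J)$ for all $l$. Let $\tilde U$ be any strategy of user $j$ determined by $(W^j,J)$. Replacing $U_j$ by $\tilde U$ in $(U_1,\dots,U_k)$ gives a point of $\mathcal R$. Since $\nu$ supports $\mathcal R$ at $b$,
$$\lambda_j\big(D_j-\mathbb E\,\bar d_j(X,\tilde U)\big)\le\|s\|_1\,I(X;J). \tag{10}$$
Taking $J$ constant shows that $U_j$ and $U_j'$ both have mean distortion $D_j$. It also shows that no strategy determined by $W^j$ does better.

Fix a value $w$ of $W^j$, with last component $(u,u')$, and a letter $y\in\mathcal Y_j$. Put
$$f(x)=P_{Y_j|X}(y|x)\big[d_j(x,u'(y))-d_j(x,u(y))\big].$$
On the event $W^j=w$, replace the single output $u(y)$ of $U_j$ by $u'(y)$. The mean distortion changes by $\mathbb E[f(X);W^j=w]$, so this number is nonnegative. The reverse replacement in $U_j'$ shows that it is nonpositive. Hence it is zero.

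Now let $\Pr\{J=1\mid X=x\}=\frac12-\epsilon f(x)$ for small $\epsilon>0$, and make the first replacement only when $J=1$. The mean distortion falls by $\epsilon\,\mathbb E[f(X)^2;W^j=w]$, whereas $I(X;J)=O(\epsilon^2)$. By (10), $\mathbb E[f(X)^2;W^j=w]=0$. This holds for all $w$ and $y$, which proves the lemma. ∎

### D. Proof of Lemma 10

For an active user $j$, take $\nu\in\Lambda$ with $\lambda_j>0$. Since $m_n$ is bounded below, the hypothesis bounds $m_{n,j}$ above. Pass to a subsequence that attains the upper limit and along which the active coordinates converge, say to $m_j$. The portmanteau theorem bounds that limit by $\Pr\{N_{Q,j}\le m_j\text{ for all active }j\}$.

The inactive coordinates do not occur in (3). Every completion of these limits is therefore a feasible margin. Sending the inactive coordinates to $+\infty$ proves the bound.

For semicontinuity, let $g_n\to g$ and suppose $\psi(z,g_n)\to\alpha>0$. Choose nearly optimal pairs $(Q_n,m_n)$. The margins are bounded below because $\alpha>0$, and a subsequence of $Q_n$ converges in $\mathcal Q$. The bound gives $\alpha\le\psi(z,g)$. ∎

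### E. Proofs of Propositions 6 and 7

We use the Gibbs variational principle in the following form. If
$$\mathbb E_P\exp\big(f(X)-\beta\bar d_j(X,u)\big)\le1\quad\text{for every strategy }u, \tag{11}$$
then $K_j(Q)+\beta\bar d_j(Q)\ge\mathbb E_Qf(X)$ for every $Q$. Equality requires $Q(x|u^j)=P(x)e^{f(x)-\beta\bar d_j(x,u_j)}$ for every $u^j$ of positive probability.

*Proof of Proposition 6.* Write $\delta_j,\beta_j,\theta_j$ for the values at $D_j$. The four strategies are the two constants, copying $Y_j$, and complementing $Y_j$. Take
$$f=\log(2(1-\delta_j))=R(D_j)+\beta_jD_j.$$
Then (11) holds with equality for the constants. By (5), it holds for copying, with equality exactly when $\delta_j=d_c$. It is strict for complementing. Thus every point $(R',D')\in\mathcal R$ satisfies
$$R_j'+\beta_jD_j'\ge R(D_j)+\beta_jD_j. \tag{12}$$

To attain these bounds together, take a cascade $X-C_k-\dots-C_1$ of binary symmetric channels with $\Pr\{C_j\ne X\}=\delta_j$. Take also an independent variable $\Theta$, uniform on $[0,1]$. User $j$ copies if $\Theta<\theta_j$, and outputs $C_j$ otherwise. This attains $b$. By symmetry, $\mathbf a_Q$ is constant for this test channel, so every $\jmath_\nu$ is constant.

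The construction works for all nearby distortion vectors. Hence every $\nu\in\Lambda$ has $\lambda_j=\beta_js_j$ for all $j$. By (12), all such nonnegative vectors belong to $\Lambda$. Since $G$ sums to zero, condition (3) becomes $m_j\le\Delta_j+L_j/\beta_j$ for all $j$.

It remains to compute $\Sigma(Q)$ for an arbitrary $Q\in\mathcal Q$. By the equality condition, given $U^j$ there are two possibilities. Either $U_j$ is a constant with error probability $\delta_j$, or user $j$ copies and $X$ is uniform. The mean distortion equals $D_j$, so user $j$ copies with probability $\theta_j$.

Suppose $l<j$ and $\theta_j>0$. The posterior probabilities of $X=1$ given $U^l$ and given $U^j$ both lie in $\{d_c,\frac12,1-d_c\}$. The first is a conditional average of the second. So if user $l$ does not copy, neither does user $j$. Both therefore copy with probability $\min\{\theta_j,\theta_l\}$. The noise is $Z_j-p$ when user $j$ copies and is zero otherwise. This gives the stated covariance. ∎

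*Proof of Proposition 7.* Take $f(t,a)=\beta p\,1\{t\ne2\}$. By (5), $e^{\beta p}(1+e^{-\beta})/2=1$. Thus (11) holds conditionally on each value of $T$. For $T=0$, we use here that replacing the output $\mathsf e$ by $0$ cannot increase the distortion.

Consider the following test channels. The rule for $T=0$ copies the noisy bit with probability $\theta_0$, and otherwise outputs a bit $C_0$. The rule for $T=1$ outputs $\mathsf e$ with probability $\theta_1$, and otherwise outputs a bit $C_1$. The rule for $T=2$ is fixed. The choices of mode are independent of everything else. Given $X$, the bits $C_0,C_1$ are independent. The bit $C_t$ differs from $A$ with probability $d_c$ if $T=t$, and is uniform otherwise. The rate and distortion are
$$\tfrac13(2-\theta_0-\theta_1)\beta(p-d_c)\qquad\text{and}\qquad\tfrac13\big(2d_c+(\theta_0+\theta_1)(p-d_c)\big).$$
These points lie on the supporting line $R+\beta D=\mathbb E_Pf$. The point $b$ corresponds to $\theta_0+\theta_1=1$ and is interior to this segment. Hence $\Lambda$ is the ray through $(1,\beta)$. By Lemma 2, $\jmath_{(1,\beta)}=f$, whose variance is $\sigma^2=2\beta^2/81$.

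Noise occurs only when $T=0$, and its conditional variance is at most $p(1-p)$. So $0\le\beta^2\Sigma(Q)\le\beta^2p(1-p)/3=3\sigma^2$. The two extremes are attained in $\mathcal Q$ by $\theta_0=0$ and $\theta_0=1$.

Write $\langle f,G\rangle=\sigma N$. The largest feasible margin is $(L+\beta\Delta-\sigma N)/\beta$. If it is nonnegative, the noiseless test channel succeeds with certainty. If it is negative, the largest variance is best. This gives the formula for $\Psi$.

Finally, $N$ and $N+\sqrt3N'$ have correlation $1/2$, so both are positive with probability $1/3$. Thus $\Psi(0)=2/3$. Since $\Psi$ is continuous, Theorem 3 gives the stated limit. ∎
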